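# What Algebraic Decision Bounds Imply about Analytic Category Distributions

Claude

*Autonomous unpublished manuscript*

Normally distributed categories have linear or quadratic optimal decision bounds. This article solves the converse problem for bounds of any polynomial degree, under two assumptions: the category probability density functions (pdfs) are positive and real-analytic on a connected open set, and some three of them have functionally independent likelihood ratios. It is shown that the optimal bounds are algebraic at all baserates if and only if one link function turns every log likelihood ratio into an algebraic function of the stimulus. The link is the identity, an exponential, a tangent, or a Weierstrass elliptic function. Two sharper results follow for positive analytic pdfs on all of $\mathbb R^m$, with $m\ge2$. First, in a family closed under translation, the general quadratic classifier is optimal at all baserates if and only if the pdfs are all normal or are all Student $t$ with common degrees of freedom. Second, a pdf that includes additive normal perceptual noise has algebraic bounds against all its translates, at all baserates, if and only if it is normal.

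A subject in a categorization experiment divides the stimulus space into response regions. The bound between these regions can be measured, but the subject's beliefs about the categories cannot. A basic problem for categorization theory is to infer the beliefs from the bound.

Ashby and Alfonso-Reese (1995) showed that the standard categorization models can be read as pdf estimators. Exemplar models use kernel estimators, whereas the general linear and quadratic classifiers act as if categories were normally distributed. They closed by asking whether people are parametric classifiers and, if so, which family of distributions people assume. Their theorems on decision-bound models, however, run from the family to the bound. Experiments that judge a subject's assumptions by the shape of the bound (e.g., Ashby & Waldron, 1999; see also McKinley & Nosofsky, 1995) need the opposite implication.

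With two categories no such implication holds. If the likelihood ratio is any increasing function of the first stimulus dimension, then the optimal bound is linear at every baserate.

This article shows that a third category removes this freedom, provided the pdfs are positive and analytic and the new likelihood ratio is functionally independent of the old one. If each bound satisfies some polynomial equation, then the likelihood ratios must all be of one of four explicit types. Nothing is assumed about the degree of the equations or about how they change with the baserates.

The first section gives definitions and reviews earlier work. The second presents the classification. The third treats the general linear and quadratic classifiers, and the fourth treats perceptual noise and exemplar models. The last section considers what the results mean for experiments. All proofs of numbered results are in the Appendix.

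## DECISION BOUNDS AND CATEGORY DISTRIBUTIONS

Let a percept be a point $x=(x_1,\dots,x_m)$ in a connected open set $\Omega\subseteq\mathbb R^m$. If categories $A$ and $B$ have pdfs $f$ and $g$, then the optimal rule is

$$\text{Respond } A \text{ if } f(x)/g(x)>\delta;\qquad \text{Respond } B \text{ if } f(x)/g(x)<\delta, \tag{1}$$

where $\delta=P(B)/P(A)$. The *bound* at criterion $\delta$ is the set on which $f/g=\delta$.

The pdfs in Eq. (1) may be the true ones or a subject's estimates. Under the second reading, we assume that the estimate of a category does not depend on the criterion or on the contrasting category. For a subject who probability matches, the same sets are the contours of equal response probability.

**DEFINITION 1.** A *family* $\mathcal F$ is any set of positive real-analytic pdfs on $\Omega$. Two functions are *independent* if their gradients are linearly independent at some point. A family is *multidimensional* if it contains $f,g,h$ such that $\log(f/g)$ and $\log(g/h)$ are independent.

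A family may be finite or infinite, and it need not be indexed by parameters. In a family that is not multidimensional, all likelihood ratios are locally functions of a single decision variable, away from their critical points.

**DEFINITION 2.** A set is *algebraic* if it is contained in the zero set of a nonzero polynomial. A level set of an analytic function has an *algebraic patch* if its intersection with some neighborhood of one of its noncritical points is algebraic. The *classifier of degree $d$ is optimal for $\mathcal F$* if, for all distinct $f,g\in\mathcal F$ and all $\delta>0$, some nonzero polynomial $q$ of degree at most $d$ satisfies

$$q(x)\,[f(x)-\delta g(x)]\ge0\qquad\text{for all }x\in\Omega. \tag{2}$$

The cases $d=1$ and $d=2$ are the general linear and quadratic classifiers (Maddox & Ashby, 1993). Equation (2) forces $q$ to vanish at every noncritical point of the bound.

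Equation (2) is also necessary for a subject who uses bounds of degree $d$ to reach *reasonable agreement* with the optimal classifier. Suppose the subject's response at each stimulus off the bound is optimal with probability tending to 1. Then every finite set of such stimuli is classified correctly by some polynomial with a unit coefficient vector. Letting the finite sets increase to a dense set and taking a limit point gives Eq. (2).

The earlier statistical results are mostly sufficient conditions. Linear bounds remain optimal when normal pdfs with equal covariance matrices are multiplied by a common function (Day & Kerridge, 1967). Quadratic bounds are optimal for certain Pearson families, including the multivariate $t$ (Cooper, 1963). Zabolotnii (2026) gives a converse of a different kind. He assumes elliptical pdfs and asks when the log likelihood ratio itself has the form used in quadratic discriminant analysis.

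The closest results come from geometry. The log likelihood ratios of three categories have the form $u$, $v$, and $u+v$, so in the plane their level curves form a *hexagonal web*. Graf and Sauer (1924) proved that a hexagonal web of straight lines consists of the tangents to an algebraic curve of class three. Even for circles, the corresponding classification is a long-standing problem (Blaschke & Bol, 1938; Nilov, 2014). Algebraic groups are known to arise when the relation among three variables is assumed to be algebraic (see Elekes & Szabó, 2012).

That assumption is not available here. Each bound is algebraic, but its coefficients may vary transcendentally with the criterion. The main step below removes this possibility, in every degree and dimension. We know of no earlier result that does so.

## THE CLASSIFICATION OF FAMILIES WITH ALGEBRAIC BOUNDS

**DEFINITION 3.** A function $a(x)$ is *algebraic* if $P(x,a(x))\equiv0$ for some nonzero polynomial $P$. A *link* is one of the functions

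$$E(z)=z,\qquad E(z)=e^{\kappa z},\qquad E(z)=\tan\kappa z,\qquad E(z)=\wp(z).$$

Here $\kappa\ne0$ is real and $\wp$ is a Weierstrass elliptic function with real invariants. These four *types* are called additive, power, circular, and elliptic, respectively.

The key result is the following.

**LEMMA 1.** *Let $u$ and $v$ be independent analytic functions on $\Omega$. Suppose each of $u$, $v$, and $u+v$ has uncountably many level sets with an algebraic patch. Then the first partial derivatives of $u$ and $v$ are algebraic functions.*

Together with the addition theorem of Weierstrass, this yields the classification.

**THEOREM 1.** *For a multidimensional family $\mathcal F$, the following are equivalent:*

(a) *For all distinct $f,g\in\mathcal F$, the bound has an algebraic patch at uncountably many criteria.*

(b) *For all distinct $f,g\in\mathcal F$, the whole bound is algebraic at every criterion, with a degree that is bounded as the criterion varies.*

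(c) *There is one link $E$ such that $E(\log(f/g))$ is an algebraic function for all distinct $f,g\in\mathcal F$.*

*The type of the link is uniquely determined by $\mathcal F$.*

We say that a family satisfying (b) *has algebraic bounds*. Table 1 shows that all four types occur.

**TABLE 1.** The Four Types of Multidimensional Families with Algebraic Bounds

| Type | Likelihood ratio, with $a(x)$ algebraic | Example |
|---|---|---|
| Additive | $\exp a(x)$ | Normal pdfs |
| Power | $a(x)^{1/\kappa}$ | Student $t$ pdfs with common degrees of freedom |
| Circular | $\exp[\kappa^{-1}\arctan a(x)]$, for a suitable branch | Pdfs proportional to $h(x)\exp[\arctan(b\cdot x)]$, with $h$ fixed |
| Elliptic | Exponential of an elliptic integral with upper limit $a(x)$ | See text |

The elliptic example is the construction of Graf and Sauer. Associate $x\in\mathbb R^2$ with the line $Y=x_1X+x_2$. This line meets the cubic curve traced by $(\wp(z),\wp'(z))$ at three points, whose parameters can be chosen so that $z_1+z_2+z_3=0$. On a suitable small disc, the $z_i$ are real, analytic, and pairwise independent. Holding one $z_i$ fixed makes the line pass through a fixed point, which is a linear condition on $x$. Thus, pdfs proportional to $e^{z_1}$, $1$, and $e^{-z_2}$ on this disc have linear bounds at every criterion.

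The two-category example in the introduction shows that multidimensionality is needed. The requirement of uncountably many criteria is also needed. Let $\psi(r)=r+\frac1{10}\sin2\pi r$, and consider the translates of a pdf proportional to $\exp[-\psi(|x|^2)]$. Since $\psi$ is increasing and $\psi(r+1)=\psi(r)+1$, the bound is linear whenever $\log\delta$ is an integer. Yet the gradients of the log likelihood ratios are not algebraic, so (c) fails.

Theorem 1 describes the form of a family. The number of its parameters is limited by the degree, through a standard dimension count. Suppose $\mathcal F$ contains a smooth $k$-parameter subfamily whose score functions, together with the constant function, are linearly independent. Small changes in the parameters and the criterion then produce every assignment of responses to some $k+1$ stimuli. If the classifier of degree $d$ is optimal, it follows that $k+1\le\binom{m+d}{d}$. Without a common degree there is no such limit. For example, kernel estimates built from a rational kernel are of power type at every sample size.

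Bounds cannot reveal a factor that is common to all the pdfs. This ambiguity disappears if categories may have any location and size.

**COROLLARY 1.** *Let $\mathcal F$ be a family on $\mathbb R^m$, $m\ge2$, that is closed under translations and dilations. Then $\mathcal F$ has algebraic bounds if and only if either $\log f$ is algebraic for all $f\in\mathcal F$, or there is a real $\kappa\ne0$ such that $f^\kappa$ is algebraic for all $f\in\mathcal F$.*

## LINEAR AND QUADRATIC CLASSIFIERS

We now take $\Omega=\mathbb R^m$. The linear case is elementary, because hyperplanes that do not meet are parallel. It is included for comparison.

**THEOREM 2.** *The general linear classifier is optimal for a multidimensional family on $\mathbb R^m$ if and only if every log likelihood ratio is an affine function.*

Quadratic bounds can change shape with the criterion without meeting, and this case requires Theorem 1. Recall that a Student $t$ pdf with $\nu>0$ degrees of freedom has the form $Q(x)^{-(m+\nu)/2}$, where $Q$ is a positive quadratic polynomial whose quadratic part is positive definite.

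**THEOREM 3.** *Let $\mathcal F$ be a family on $\mathbb R^m$, $m\ge2$, that is closed under translation. The general quadratic classifier is optimal for $\mathcal F$ if and only if either*

(a) *every member of $\mathcal F$ is normal, or*

(b) *every member of $\mathcal F$ is Student $t$, with the same degrees of freedom.*

No symmetry, unimodality, or moment condition is assumed. Elliptical contours are part of the conclusion.

It matters that Eq. (2) holds on the whole space. Translates of a pdf proportional to $\exp(-\sqrt{1+|x|^2})$ have bounds that lie in quadrics. A curved bound in this family is only one sheet of a hyperboloid, however, and a quadratic classifier would change its response at the other sheet too.

## PERCEPTUAL NOISE AND EXEMPLAR MODELS

In decision-bound theory, a category pdf describes percepts, and percepts are noisy (Ashby & Townsend, 1986).

**DEFINITION 4.** A pdf on $\mathbb R^m$ *includes normal noise* if it is the pdf of $Y+Z$, where $Y$ is an arbitrary random vector and $Z$ is a statistically independent normal vector with a nonsingular covariance matrix. This matrix may differ between categories.

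Such a pdf is always positive and analytic. The next results therefore place no condition on the distribution of the exemplars $Y$.

**THEOREM 4.** *A multidimensional family of pdfs that include normal noise has algebraic bounds if and only if either every log likelihood ratio is a polynomial of degree at most 2, or every likelihood ratio is a rational function.*

**COROLLARY 2.** *Let $f$ be a pdf on $\mathbb R^m$, $m\ge2$, that includes normal noise. The translates of $f$ have algebraic bounds if and only if $f$ is normal.*

Thus, when noisy categories differ only in location, raising the degree of a decision-bound model does not enlarge the set of category shapes for which it is always optimal. Either the linear classifier is already optimal, or no polynomial classifier is.

Ashby and Alfonso-Reese (1995) showed that the generalized context model (Nosofsky, 1986), with Euclidean distance and Gaussian similarity, estimates each pdf with a normal kernel. These estimates satisfy Definition 4.

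**COROLLARY 3.** *Consider the Euclidean–Gaussian generalized context model with finitely many stored exemplars and with fixed positive discriminability and attention weights. If its category pdf estimates form a multidimensional family with algebraic bounds, then the bounds are linear and the exemplar sets are translates of one another.*

## DISCUSSION

Ashby and Alfonso-Reese (1995) asked which distributional family a parametric subject assumes. For subjects whose pdf estimates are positive, analytic, and unaffected by the criterion and the contrasting category, the present results show how much of the answer is carried by the shape of the bounds.

The usual design, with two categories and one criterion, carries little of it. A more informative design trains three categories with independent likelihood ratios and tests each pair over a range of criteria. If the bounds are algebraic, then the subject's likelihood ratios belong to exactly one row of Table 1.

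The results also qualify the identification of quadratic classification with an assumption of normality. Suppose a subject's family is closed under translation in at least two dimensions, and the subject always acts as a quadratic classifier. Then the subject assumes either normal or Student $t$ categories. The two possibilities can be separated with categories that differ only in location. A normal subject keeps a linear bound when the criterion changes. A Student $t$ subject uses a linear bound at $\delta=1$, but at any other criterion confines the disfavored response to an ellipsoid, or never gives it.

These conclusions are exact, and they do not provide a statistical test for finitely many noisy responses. They also do not cover nonanalytic pdfs, such as estimates built from a Laplace kernel. A version of Theorem 1 for approximately algebraic bounds remains to be found.

## APPENDIX

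We use three groups of standard results.

**(F1) Differentials** (see Rosenlicht, 1976). Let $K\subseteq\mathcal M$ be fields of characteristic zero. Let $\Delta$ be the universal $K$-linear derivation from $\mathcal M$ to the $\mathcal M$-vector space of Kähler differentials. Elements of $\mathcal M$ are algebraically independent over $K$ if and only if their differentials are linearly independent. A derivation $\partial$ of $\mathcal M$ that preserves $K$ acts on differentials by

$$\partial(a\,\Delta g)=(\partial a)\,\Delta g+a\,\Delta(\partial g).$$

Derivatives of algebraic functions are algebraic. Algebraic functions whose gradients are everywhere linearly dependent are algebraically dependent over $\mathbb C$.

**(F2) Weierstrass's theorem** (Phragmén, 1885; Villarino, 2012). Let $g$ be nonconstant and holomorphic near 0, and suppose $g(s)$, $g(t)$, and $g(s+t)$ satisfy a nonzero polynomial identity. Then $g(z)$ is an algebraic function of $z$, of $e^{\kappa z}$ for some complex $\kappa\ne0$, or of some $\wp(z)$. These three functions themselves satisfy such identities.

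**(F3) Bertini's theorem and the Hodge index inequality** (see Lazarsfeld, 2004). If a morphism from an irreducible complex variety to projective space has an image of dimension at least 2, then the preimage of a general hyperplane is irreducible and generically reduced. If $D$ and $D'$ are pullbacks of lines under two morphisms from a smooth projective surface to the plane, then $(D\cdot D)(D'\cdot D')\le(D\cdot D')^2$. Throughout, "general" means outside a proper algebraic subset.

The use of differentials with an action of derivations follows Ax (1971). The determinants below are versions of the extactic determinants of Pereira (2001).

### Preliminaries

Extend the analytic functions under discussion to a small connected open set in $\mathbb C^m$. Let $\mathcal M$ be the field of meromorphic functions there, and let $K=\mathbb C(x_1,\dots,x_m)$. We shrink the open set when necessary. This enlarges $\mathcal M$, but by the identity theorem it preserves both algebraic relations and algebraic independence. Relations proved locally hold on all of $\Omega$.

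For nonconstant $u\in\mathcal M$, write $u_i=\partial_iu$ and define the field

$$k_u=\{g\in\mathcal M: dg\wedge du=0\}.$$

Its elements are locally functions of $u$. For $g\in k_u$, define $g'\in k_u$ by $dg=g'\,du$.

The vector fields $X_{ij}=u_i\partial_j-u_j\partial_i$ span the fields tangent to the level sets of $u$. Let $\mathcal D=\mathcal M[\partial_1,\dots,\partial_m]$ be the ring of linear differential operators. Let $\mathcal D_u\subset\mathcal D$ be the span over $\mathcal M$ of all words in the $X_{ij}$, including the empty word.

**LEMMA A1.** *Functions $g_1,\dots,g_n\in\mathcal M$ are linearly dependent over $k_u$ if and only if the matrix $(Wg_j)$, with one row for each word $W$, has rank less than $n$. In that case there is a relation over $k_u$ whose coefficients lie in the field generated by the entries of the matrix.*

*Proof.* A relation over $k_u$ is preserved by every word. Conversely, suppose the kernel $N$ of the matrix is nonzero. If $c\in N$ and $X=X_{ij}$, then

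$$\sum_l(Xc_l)Wg_l=X\Big(\sum_lc_lWg_l\Big)-\sum_lc_l\,XWg_l=0,$$

so $Xc\in N$. Take $c$ from the reduced echelon basis of $N$. Its entries lie in the field generated by the matrix entries. The vector $Xc$ vanishes in every pivot position, so $Xc=0$. Hence every $c_l$ lies in $k_u$. ∎

Let $\mathcal A_d$ be the set of nonconstant $u$ for which the monomials $x^\alpha$ of degree at most $d$ are linearly dependent over $k_u$. Put $\mathcal A=\bigcup_d\mathcal A_d$. By Lemma A1, membership in $\mathcal A_d$ is expressed by the vanishing of minors. These minors are polynomials in $x$ and the partial derivatives of $u$ of positive order.

*If uncountably many level sets of $u$ have an algebraic patch, then $u\in\mathcal A$.* To see this, cover the noncritical points by countably many boxes in which $u$ is a coordinate and the level sets are connected. For some box and some $d$, uncountably many level sets in the box lie in hypersurfaces of degree at most $d$. The minors vanish on these level sets, and hence identically.

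For $u\in\mathcal A$, fix a relation of least degree,

$$\sum_\alpha c_\alpha x^\alpha=0,\qquad c_\alpha\in k_u, \tag{A-1}$$

and put $p_u=\sum_\alpha c_\alpha'x^\alpha$. Differentiation gives

$$p_u\,u_i=-\sum_\alpha c_\alpha\,\partial_ix^\alpha. \tag{A-2}$$

By minimality of the degree, the right side is nonzero for some $i$. Therefore $p_u\ne0$, and every $u_i$ belongs to the field $k_u(x)$.

Let $V$ be the space of Kähler differentials of $\mathcal M$ over $K$. By (F1), $\Delta g=0$ exactly when $g$ is algebraic. The actions of the $\partial_i$ on $V$ commute, so $V$ is a $\mathcal D$-module. Let $V_u$ be the span of $\Delta k_u$ over $\mathcal M$. It contains $\Delta g$ for every $g\in k_u(x)$. If $u\in\mathcal A$, then $V_u$ is a submodule, because $\partial_ig=g'u_i\in k_u(x)$ for $g\in k_u$.

**LEMMA A2.** *If $u,v\in\mathcal A$ are independent, then $V_u\cap V_v=0$. In particular, every element of $k_u(x)\cap k_v(x)$ is algebraic.*

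*Proof.* Let $\Delta_0$ be the universal derivation of $\mathcal M$ over $\mathbb C$. Let $U_u$ and $U_v$ be the spans of $\Delta_0k_u$ and $\Delta_0k_v$. Since $u$ and $v$ are locally independent variables, the union of transcendence bases of $k_u$ and $k_v$ is algebraically independent over $\mathbb C$. Hence $U_u\cap U_v=0$ by (F1).

The map $g\mapsto\Delta_0g-\sum_i(\partial_ig)\Delta_0x_i$ is a derivation that vanishes on $K$. It therefore equals $\sigma\circ\Delta$ for a linear map $\sigma$ on $V$. Reduction modulo the $\Delta_0x_i$ is a left inverse of $\sigma$, so $\sigma$ is injective.

Applying $\Delta_0$ to Eq. (A-1) and using Eq. (A-2) gives

$$\sum_iu_i\,\Delta_0x_i=\frac1{p_u}\sum_\alpha x^\alpha\Delta_0c_\alpha\in U_u.$$

For $g\in k_u$, it follows that

$$\sigma\Delta g=\Delta_0g-g'\sum_iu_i\,\Delta_0x_i\in U_u.$$

Thus $\sigma V_u\subseteq U_u$. Likewise $\sigma V_v\subseteq U_v$, and the result follows. ∎

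### Proof of Lemma 1

Put $w=u+v$. The functions $u,v,w$ belong to $\mathcal A$ and are pairwise independent.

*Part 1. The elements $\Delta u$ and $\Delta v$ have the same annihilator.* If $P\in\mathcal D$ and $P\Delta u=0$, then

$$P\Delta v=P\Delta w\in V_v\cap V_w=0.$$

The converse is symmetric. Call the common annihilator $J$.

*Part 2. Operators in $J$.* For $g\in k_u$, put $\theta_g=\Delta g-g'\Delta u$. Then

$$\partial_i\theta_g=\Delta(g'u_i)-g''u_i\,\Delta u-g'\Delta u_i=u_i\,\theta_{g'}.$$

Hence every $X_{ij}$ annihilates $\theta_g$. Applying $\Delta$ to Eq. (A-1) gives

$$\Delta u=-\sum_\alpha\frac{x^\alpha}{p_u}\,\theta_{c_\alpha}.$$

Let $I_u$ be the set of operators in $\mathcal D_u$ that annihilate the finitely many functions $x^\alpha/p_u$ in this sum. The last two equations show that $I_u\subseteq J$. In the same way, $I_v\subseteq J$.

*Part 3. The module $\mathcal D\Delta u$ is finite-dimensional.* Choose local coordinates $y_1=u,\ y_2=v,\ y_3,\dots,y_m$, and let $Y_i=\partial/\partial y_i$. Then $Y_1\in\mathcal D_v$, and $Y_i\in\mathcal D_u$ for $i\ge2$.

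Any $n$ functions are annihilated by a nonzero operator $\sum_{r=0}^na_rY_i^r$, because $n+1$ vectors in $\mathcal M^n$ are linearly dependent. By Part 2, $J$ therefore contains a monic operator in each $Y_i$ alone, say of order $n_i$. By induction on total order, $\mathcal D/J\cong\mathcal D\Delta u$ is spanned by the products $Y_1^{r_1}\cdots Y_m^{r_m}$ with all $r_i<n_i$.

Choose a basis of $\mathcal D\Delta u$ from among the elements $\Delta(\partial^\beta u)$. Shrink to a polydisc on which the matrices of the $\partial_i$ in this basis are holomorphic. Since the $\partial_i$ commute, the Frobenius theorem gives a new basis $e_1,\dots,e_r$ with $\partial_ie_l=0$ for all $i$ and $l$. Write

$$\Delta u=\sum_l\phi_l\,e_l,\qquad\phi_l\in\mathcal M. \tag{A-3}$$

Parts 1 and 2 hold equally on the smaller domain. Since $P\Delta u=\sum_l(P\phi_l)e_l$, every operator in $J$ annihilates every $\phi_l$.

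*Part 4. Each $\phi=\phi_l$ is algebraic.* Let $g_1,\dots,g_n$ be a basis over $k_u$ of the span of the $x^\alpha/p_u$. The linear functional $P\mapsto P\phi$ on $\mathcal D_u$ vanishes on $I_u$, which is the common kernel of the functionals $P\mapsto Pg_j$. It is therefore an $\mathcal M$-linear combination of them.

By Lemma A1, $\phi$ lies in the span of the $g_j$ over $k_u$. So $\phi\in k_u(x)$. Similarly $\phi\in k_v(x)$, and Lemma A2 shows that $\phi$ is algebraic.

*Part 5. Each $\phi=\phi_l$ is constant.* Let $Q$ be a polynomial in finitely many variables $Z_\beta$, with algebraic functions as coefficients. Write $Q[u]$ for its value at $Z_\beta=\partial^\beta u$. Suppose $Q[u]=0$. Applying $\Delta$ shows that

$$\sum_\beta\frac{\partial Q}{\partial Z_\beta}[u]\;\partial^\beta\in J.$$

This operator annihilates $\phi$. Hence $(\Theta Q)[u]=0$, where

$$\Theta=\sum_\beta(\partial^\beta\phi)\frac{\partial}{\partial Z_\beta}.$$

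By Part 4, $\Theta Q$ again has algebraic coefficients, so the argument can be repeated. Taylor's formula then gives

$$Q[u+\phi]=\sum_{n\ge0}\frac{(\Theta^nQ)[u]}{n!}=0.$$

In particular, the minors that vanish for $u$ also vanish for $u+\phi$. By Part 1, the same argument applies to $v$ and $v+\phi$.

Suppose $\phi$ is not constant. Then it is independent of at least one of $u$ and $v$, say $u$. Thus $u+\phi$ belongs to $\mathcal A$ and is independent of $u$. Since $\Delta\phi=0$, Lemma A2 gives

$$\Delta u=\Delta(u+\phi)\in V_u\cap V_{u+\phi}=0.$$

But then $1\in J$, so $\phi=0$, a contradiction. The case of $v$ is identical.

All coefficients in Eq. (A-3) are therefore constant, and every $\partial_i$ belongs to $J$. Hence $\Delta u_i=\Delta v_i=0$ for all $i$. ∎

### Proof of Theorem 1

We first note a fact about periods.

**(P)** *If nonconstant meromorphic functions $E$ and $\tilde E$ on $\mathbb C$ are algebraically dependent, then each period $\omega$ of $E$ has a nonzero integer multiple that is a period of $\tilde E$.*

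Indeed, the functions $\tilde E(z+n\omega)$ are roots of one nonzero polynomial over $\mathbb C(E)$, so two of them coincide. By (F1), the hypothesis of (P) holds whenever $E(u)$ and $\tilde E(u)$ are both algebraic for some nonconstant $u$. The period groups of the four types are trivial, imaginary cyclic, real cyclic, and of rank two, respectively. This proves that the type is unique.

*(a) implies (c).* Take independent log likelihood ratios $u$ and $v$ as in Definition 1, and put $w=u+v$. By Lemma 1, all their partial derivatives of positive order are algebraic. By Lemma A1, the monomials then satisfy a relation over $k_u$ whose coefficients are algebraic functions. These coefficients cannot all be constant. The same holds for $v$ and $w$.

Locally, therefore, there are nonconstant holomorphic functions $a,b,c$ of one variable such that $a(u)$, $b(v)$, and $c(u+v)$ are algebraic. Their gradients are linearly dependent, so (F1) gives a nonzero polynomial identity

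$$H\big(a(s),\,b(t),\,c(s+t)\big)=0.$$

Since $a(s)$ and $b(t)$ are algebraically independent, $c(s+t)$ is algebraic over them.

Choose $s_0$ and $t_0$ so that neither substitution $s=s_0$ nor $t=t_0$ makes $H$ the zero polynomial. Put $\gamma(z)=c(s_0+t_0+z)$. The two substitutions show that $a(s_0+z)$ and $b(t_0+z)$ are each algebraically dependent on $\gamma(z)$. Hence $\gamma(s+t)$ is algebraic over $\mathbb C(\gamma(s),\gamma(t))$.

By (F2), $E(u-s_0)$ and $E(v-t_0)$ are algebraic, where $E(z)$ is $z$, $e^{\kappa z}$, or $\wp(z)$. By the addition formulas, the functions $y$ for which $E(y)$ is algebraic, together with the constants, form an additive group. So $E(u)$ and $E(v)$ are algebraic.

We next put $E$ in real form. Since $u$ is real on $\Omega$, the function $\bar E(u)$ is also algebraic, where $\bar E(z)=\overline{E(\bar z)}$. If $E=e^{\kappa z}$, then (P) makes $\bar\kappa/\kappa$ rational. So $\kappa$ is real or purely imaginary, and in the second case $E$ may be replaced by a tangent. If $E=\wp$ has lattice $\Lambda$, then (P) makes $\Lambda\cap\bar\Lambda$ a lattice. Its $\wp$ function has real invariants and is algebraically dependent on $E$, so it may replace $E$.

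Finally, let $g$ be the middle member of the chosen triple, and let $f$ be any other member of $\mathcal F$. The function $y=\log(f/g)$ is independent of $u$ or of $v$, say $u$. The argument above, applied to the corresponding triple, gives a link $\tilde E$ for which $\tilde E(y)$ and $\tilde E(u)$ are algebraic. Then $E$ and $\tilde E$ are algebraically dependent, so $E(y)$ is algebraic. Every log likelihood ratio is a difference of two such functions $y$ (or zero), and (c) follows.

*(c) implies (b).* Let $u=\log(f/g)$, and let $P(x,E(u))=0$ with $P$ irreducible. If $E(t)$ is finite, then $P(x,E(t))$ vanishes on the level set $u=t$. It is not the zero polynomial, since otherwise irreducibility would make $E(u)$ constant. If $t$ is a pole of $E$, then the leading coefficient of $P$ in its last variable vanishes on that level set. Taking a real or imaginary part gives a nonzero real polynomial in either case.

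*(b) implies (a).* The nonconstant function $u$ has noncritical points at an interval of levels. ∎

This proof does not use integrability. It applies to any multidimensional set of positive analytic functions whose nonconstant log ratios belong to $\mathcal A$. We use this observation twice below.

**LEMMA A3.** *Let $f$ be a positive analytic pdf on $\mathbb R^m$, $m\ge2$. Then the Hessian of $u=\log f$ has rank at least 2 somewhere, and the translates of $f$ form a multidimensional family.*

*Proof.* The Hessian cannot vanish identically, since $f$ is integrable. Suppose its maximal rank is 1. Near a point of rank 1, write $\nabla u=\gamma(\tau(x))$, where $\gamma$ is an embedded curve and $\nabla\tau\ne0$. Symmetry of the Hessian makes $\nabla\tau$ parallel to $\gamma'(\tau)$. So the level sets of $\tau$ are pieces of hyperplanes.

By analyticity, $\nabla u$ is constant on each whole hyperplane. The hyperplanes are therefore disjoint, hence parallel, and they fill a slab. Since $u$ is affine on each of them, $f$ has infinite integral over the slab. This is a contradiction.

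Thus two directional derivatives $b\cdot\nabla u$ and $c\cdot\nabla u$ are independent. For small $\varepsilon\neq 0$, so are $u(x)-u(x-\varepsilon b)$ and $u(x)-u(x-\varepsilon c)$. ∎

### Proof of Corollary 1

The family is multidimensional by Lemma A3, and sufficiency follows from Theorem 1.

For necessity, let $u=\log f$ with $f\in\mathcal F$. For some $d$, the function $u(x)-u(\varepsilon x)$ lies in $\mathcal A_d$ for uncountably many $\varepsilon\in(0,1)$. The defining minors are analytic in $\varepsilon$, so they also vanish at $\varepsilon=0$. Hence $u\in\mathcal A$. We may therefore adjoin the constant function 1 to $\mathcal F$, and Theorem 1 gives a link for which every $E(\log f)$ is algebraic.

Suppose the link is circular or elliptic. Then it has a nonzero real period. On almost every line parallel to the first axis, $E(u)$ is algebraic, so it is constant or takes each value finitely often. It follows that $u$ is bounded on each such line. This contradicts the integrability of $f$. ∎

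### Proof of Theorem 2

Sufficiency is immediate. For necessity, let $u$ be a nonconstant log likelihood ratio. For each $t$ in the interior of its range, Eq. (2) gives a whole hyperplane on which $u=t$. These hyperplanes are disjoint, hence parallel. By analyticity, $u$ is a function of one linear form.

Since the family is multidimensional, every nonconstant log likelihood ratio $w$ is a sum $u+v$ of two independent ones. So

$$\chi(c\cdot x)=\phi(a\cdot x)+\psi(b\cdot x),$$

where no two of $a,b,c$ are parallel. Differentiate in a direction orthogonal to $a$ but not to $c$, and then in a direction orthogonal to $b$ but not to $c$. This gives $\chi''=0$. ∎

The next lemma is needed for Theorem 3. Related local problems about maps that take lines to conics were studied by Timorin (2012).

**LEMMA A4.** *Let $G:\mathbb R^m\to\mathbb R^m$ be analytic, with Jacobian of rank at least 2 somewhere. Suppose that for every nonconstant affine function $H$ there is a nonzero polynomial $q_H$ of degree at most 2 with $q_H\cdot(H\circ G)\ge0$. Then $G=(Q_1,\dots,Q_m)/Q_0$, where the $Q_i$ are polynomials of degree at most 2 with no common factor.*

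*Proof. Part 1. The map $G$ is algebraic.* Theorem 1 applies to the functions $\exp(b\cdot G)$, $b\in\mathbb R^m$. If $g=b\cdot G$ is nonconstant, then $E(\lambda g)$ is algebraic for every real $\lambda\ne0$. If $E$ had a period $\omega\ne0$, then by (P) some nonzero integer multiple of every $\lambda\omega$ would be a period. This is impossible, since the periods are countable. So the link is additive.

*Part 2. Reduction to the plane.* Let $k$ be the number of complex branches of $G$. We will show that $k=1$. Restrict $G$ to a general real plane and compose it with a general real linear map onto $\mathbb R^2$. This preserves $k$, by Bertini's theorem, and the resulting map has rank 2 somewhere. It also preserves the hypothesis on $q_H$: if $q_H$ vanishes on the plane, use a limit of its normalized restrictions to nearby planes. So we may assume $m=2$.

Let $S$ be a smooth projective model of the complex graph of $G$. Let $\pi$ and $\rho$ be its projections to the source and target projective planes. Their degrees are $k$ and some $l\ge1$. Let $e$ be the intersection number of the pullbacks of lines under $\pi$ and $\rho$. By (F3), $kl\le e^2$.

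We write $H$ also for the line $H=0$. For general $H$, the curve $\rho^{-1}(H)$ is irreducible. The map $\pi$ is birational on it, because a general line through one value of $G$ at a general point misses the other values. Its image $C_H$ is thus an irreducible curve of degree $e$.

Call a general real line *admissible* if it passes through $G(x)$ for some real $x$ at which the Jacobian is invertible. For such a line, $H\circ G$ changes sign across an arc of $C_H$. So $q_H$ vanishes on $C_H$, and $e\le2$. If $e=1$, then $k=1$.

Suppose $e=2$, so that $k\le4$. For admissible $H$, the curve $C_H$ is a smooth conic with equation $q_H=0$. The polynomial $q_H$ changes sign at each real point of this conic. Consequently,

$$H(G(x))=0\qquad\text{for every }x\in C_H\cap\mathbb R^2. \tag{A-4}$$

*Part 3. The number $k$ is odd.* Nonreal branches occur in conjugate pairs. If $k$ were even, there would be a second real branch $\tilde G$ on some open set. Choose $x$ and $\tilde x$ in general position, and let $H$ join $\tilde G(x)$ to $G(\tilde x)$. This line is admissible and misses $G(x)$, but $x\in C_H$. This contradicts Eq. (A-4).

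*Part 4. The number $k$ is not 3.* If $k=3$, then $l=1$. The rational map $\Phi=\pi\circ\rho^{-1}$ is then given by three quadratic forms, its general fiber has three points, and $C_H=\Phi(H)$.

Take two general admissible lines $H_1$ and $H_2$ through a general point $y=G(x)$. Their conics cross transversally at $x$. The total intersection multiplicity is 4, and nonreal intersections occur in conjugate pairs. So the conics have another real common point $x^*$ in the projective plane. If $x^*$ were finite, Eq. (A-4) would give $G(x^*)=y$, which contradicts $l=1$. Hence $x^*$ is at infinity.

Fix $H_1$ and vary $H_2$. Since $C_{H_1}$ has at most two points at infinity, one point lies on $\Phi(H_2)$ for a Zariski-dense set of lines $H_2$. Thus $\Phi$ contracts a curve to that point. In suitable coordinates,

$$\Phi=[\ell\ell_1:\ell\ell_2:Q],$$

with $\ell,\ell_1,\ell_2$ linear and $Q$ quadratic. A general fiber of this map lies in the intersection of a line with a conic that does not contain it. The fiber therefore has at most two points, a contradiction.

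*Part 5. The degree.* We have shown that $k=1$, so the original map is rational. Write it as $(Q_1,\dots,Q_m)/Q_0$ with no common factor. By Bertini's theorem, a general linear combination of $Q_0,\dots,Q_m$ is irreducible, and its degree is $\max_i\deg Q_i$. For an open set of real $H$, the combination $Q_0\cdot(H\circ G)$ vanishes on a real hypersurface across which $H\circ G$ changes sign. For general such $H$, it therefore divides $q_H$. Hence all the degrees are at most 2. ∎

### Proof of Theorem 3

Sufficiency is known (Cooper, 1963). Normal log likelihood ratios are quadratic, and $Q^{-p}>\delta\tilde Q^{-p}$ is equivalent to $\tilde Q>\delta^{1/p}Q$.

For necessity, let $f\in\mathcal F$ and $u=\log f$. Fix $b\ne0$ and $c\in\mathbb R$. For each $\varepsilon>0$, Eq. (2) gives a polynomial $q_\varepsilon$ of degree at most 2, with unit coefficient vector, such that

$$q_\varepsilon(x)\left[\frac{u(x)-u(x-\varepsilon b)}{\varepsilon}-c\right]\ge0.$$

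A limit point $q$ as $\varepsilon\to0$ satisfies $q\cdot(b\cdot\nabla u-c)\ge0$. By Lemmas A3 and A4,

$$\nabla u=(Q_1,\dots,Q_m)/Q_0$$

in lowest terms, with all degrees at most 2. Since $\nabla u$ is analytic, $Q_0$ has no real zeros, and we take $Q_0>0$.

Suppose $Q_0$ is constant. Then $u$ is a polynomial of degree at most 3. The pdf is integrable on almost every line in each direction. So the cubic part of $u$ vanishes and its quadratic part is negative definite. Thus $f$ is normal.

Otherwise $Q_0$ is a squarefree quadratic. The closed form $du$ has simple poles along the complex components of $Q_0=0$, and its residue on each component is constant. Subtracting the corresponding logarithmic differentials leaves a form with polynomial coefficients. These coefficients are bounded at infinity on general lines, so they are constant.

If $Q_0$ is reducible over $\mathbb C$, its factors are conjugate affine functions without real zeros. Both then depend on a single real linear form. So $u$ is affine in the directions annihilated by that form, which contradicts integrability. Hence $Q_0$ is irreducible and

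$$f(x)=e^{a\cdot x+a_0}\,Q_0(x)^{-p}.$$

Integrability forces $a=0$, a positive definite quadratic part of $Q_0$, and $p>m/2$. Thus $f$ is Student $t$.

It remains to compare different members of $\mathcal F$. Translates of a normal pdf are of additive type, and translates of a Student $t$ pdf are of power type. By Theorem 1, $\mathcal F$ cannot contain both.

Finally, suppose $\mathcal F$ contains $Q^{-p}$ and $\tilde Q^{-r}$ with $p<r$. Consider the log likelihood ratio

$$w(x)=r\log\tilde Q(x-a)-p\log Q(x)$$

on the line through $0$ and $a$. It tends to $+\infty$ at both ends of the line. Up to terms that stay bounded as $|a|\to\infty$,

$$w(-a)=2(r-p)\log|a|,\qquad w(0)=2r\log|a|,\qquad w(a)=-2p\log|a|.$$

For large $|a|$, the function $w-(2r-p)\log|a|$ therefore changes sign at least four times on this line, and on all nearby lines. No nonzero quadratic can satisfy Eq. (2) at this criterion. ∎

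### Proof of Theorem 4

Sufficiency is immediate. For necessity, note that a pdf that includes normal noise extends to an entire function on $\mathbb C^m$. On $\mathbb R^m$ it lies between $ce^{-C|x|^2}$ and $C$, for some positive constants $c$ and $C$.

Let $L=f/g$ be nonconstant and put $u=\log L$. By Theorem 1, $E(u)$ is algebraic. Since $E'$ is algebraic over $\mathbb C(E)$, the gradient $\nabla u=\nabla L/L$ is algebraic. An algebraic function that is meromorphic on $\mathbb C^m$ is rational, so $du$ is a rational form. We consider the possible links.

*Additive link.* All conjugates of $u$ have the same differential. Averaging them shows that $u$ is rational. Since $e^u=L$ is meromorphic, $u$ has no poles and is a polynomial. The bound $|u(x)|\le C'(1+|x|^2)$ shows that its degree is at most 2.

*Power or circular link.* Here $e^{\kappa u}$ is algebraic for some complex $\kappa\ne0$. The product $R$ of its $n$ conjugates is rational and satisfies $dR/R=n\kappa\,dL/L$. Comparing the orders of $R$ and $L$ along a component of the zeros or poles of $R$ shows that $\kappa$ is rational. So $L$ is algebraic and meromorphic, and hence rational.

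*Elliptic link.* On a general line, $(\wp(u),\wp'(u))$ defines a holomorphic map from a finite branched cover of the Riemann sphere to an elliptic curve. The form $du$ is the pullback of a holomorphic differential, so it has no poles on the cover. But a nonzero rational differential on the sphere has a pole, and this pole persists on every such cover. So this case cannot occur.

The same link serves for all pairs, which completes the proof. ∎

### Proof of Corollary 2

Translates of a normal pdf have linear bounds. Conversely, Lemma A3 and Theorem 4 leave two cases.

In the first case, $\log f(x)-\log f(x-a)$ has degree at most 2 for every $a$. The third derivatives of $\log f$ are then constant. Integrability makes $f$ normal, as in the proof of Theorem 3.

In the second case, $f(x)/f(x-a)$ is rational for every $a$. Its denominator in lowest terms has no real zeros, so its restriction to every real line is rational. Let $F(t)$ be the entire function obtained by restricting $f$ to a line. Choose a real $s\ne0$ that is not a difference of two zeros of $F$. Every zero of $F$ is then a zero of the rational function $F(t)/F(t-s)$.

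Hence $F=Pe^h$, with $P$ a polynomial and $h$ entire. For every real $s$, the function $e^{h(t)-h(t-s)}$ is rational and has no zeros or poles, so it is constant. Thus $h$ is affine, and $F$ is not integrable. This holds on every line, which is impossible for a pdf. ∎

### Proof of Corollary 3

Apart from a common factor, the estimate for category $J$ is a finite sum

$$S_J(x)=\sum_{y\in J}c_{J,y}\exp(y\cdot\Sigma^{-1}x),$$

where $\Sigma$ is the covariance matrix of the kernel and all $c_{J,y}>0$. Exponentials of distinct linear forms are linearly independent over the polynomials. Hence $S_A/S_B$ is rational only if it is constant.

By Theorem 4, every $\log(S_A/S_B)$ is therefore a polynomial. It grows at most linearly, so it is affine. Comparing exponents in $S_A=e^{b\cdot x+c}S_B$ shows that the exemplar set of $A$ is that of $B$ translated by $\Sigma b$. ∎
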